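# A short proof of the explicit minimax solutions in nonparametric regression

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

Suppose that we observe

$$Y_i=g(t_i)+\varepsilon_i,\qquad i=1,\dots,n,$$

at $n\ge3$ distinct points of $[0,1]$, where the errors are uncorrelated with mean zero and variance $\sigma^2>0$. In Section 3 the errors are also assumed to be independent and normal. For a given $C>0$, the function $g$ lies in the class $W_C$ of functions with $g,g'$ absolutely continuous and $\int_0^1(g'')^2\le C$. The ratio $r=C/\sigma^2$ is fixed throughout.

We use the coordinates of Demmler and Reinsch [3]. The natural cubic splines with knots $t_i$ have a basis $\phi_1,\dots,\phi_n$ such that

$$\sum_i\phi_j(t_i)\phi_k(t_i)=\delta_{jk},\qquad \int_0^1\phi_j''\phi_k''=\delta_{jk}\omega_k,\qquad 0=\omega_1=\omega_2<\omega_3\le\dots\le\omega_n .$$

Let $\tilde y$ and $\tilde g$ be the coordinate vectors of $(Y_i)$ and $(g(t_i))$ in the resulting orthonormal basis of $\mathbf R^n$. The natural spline $\sum_j\tilde g_j\phi_j$ minimizes $\int(f'')^2$ among all interpolants $f$ of the values $g(t_i)$ [6, Chapter 2]. Hence, as $g$ runs through $W_C$, the vector $x=\tilde g/\sigma$ runs through

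$$\mathcal E=\Big\{x\in\mathbf R^n:\ \sum_i\omega_ix_i^2\le r\Big\}.$$

The risks below are continuous in $x$, so their suprema are the same if $W_C$ is defined by a strict inequality.

Speckman [8] showed that the minimax linear estimator of $g$ at the design points belongs to a one-parameter family. Buckley, Eagleson and Silverman [2] obtained a closely related family for quadratic estimators of $\sigma^2$. The main result of Fujioka [5, Theorems 1–3] determines the optimal members explicitly. Its proof quotes reductions to diagonal matrices from [8] and [2], the latter involving a Lagrangian. It then minimizes over the level sets of the maximum bias, and finally locates the minimum of a piecewise quadratic function by differentiation and a division into cases.

The linear problem is also a finite-dimensional form of the problem of Pinsker [7], which has a standard solution by a saddle point; see Belitser and Levit [1] and Tsybakov [9, Lemma 3.2]. There one minimizes the risk over diagonal matrices for each fixed signal, and constructs a least favourable signal. Non-diagonal matrices need a further argument, such as that of Fournier et al. [4, Section 4], who also prove uniqueness.

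In this note we prove the three theorems of [5] by one argument. The bias along each coordinate axis gives a linear inequality for one entry of an arbitrary matrix. We add these inequalities with suitable weights and apply the Cauchy–Schwarz inequality. There is no reduction to diagonal matrices, no least favourable signal and no auxiliary minimization. The same lines give the minimax risks and all the minimizers.

The estimators, and the idea of looking along the axes, come from [8] and [2]. The explicit constants are those of [5], and the second identity in (2.3) below is Pinsker's equation. The Cauchy–Schwarz step is the usual way to verify that a point of a convex set has least norm. What we add is that the single inequality (2.4) settles all three problems directly.

Section 2 treats $g$ and Section 3 treats $\sigma^2$. The large-sample expansions which [5] derives from these solutions for a special sequence $\omega_j$ are not discussed.

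## 2. Minimax linear estimation of $g$

Write $|x|$ for the Euclidean norm, and put $\langle A,B\rangle=\operatorname{tr}A^TB$ and $\|A\|^2=\langle A,A\rangle$. For a real $n\times n$ matrix $A$, the maximum risk of the estimator $A\tilde y$ is

$$J(A)=\frac1n\sup_{g\in W_C}E|A\tilde y-\tilde g|^2=\frac{\sigma^2}{n}\Big\{\sup_{x\in\mathcal E}|(I-A)x|^2+\|A\|^2\Big\}.\tag{2.1}$$

**THEOREM 1.** *Let $\nu\in\{3,\dots,n\}$ satisfy*

$$\sum_{i=3}^{\nu}\omega_i^{1/2}(\omega_\nu^{1/2}-\omega_i^{1/2})\le r\le\sum_{i=3}^{\nu+1}\omega_i^{1/2}(\omega_{\nu+1}^{1/2}-\omega_i^{1/2}),$$

*the second inequality being omitted if $\nu=n$. Such an index exists. Put*

$$\gamma_0=\left(\frac{\sum_{i=3}^\nu\omega_i^{1/2}}{r+\sum_{i=3}^\nu\omega_i}\right)^2,$$

*and let $A_0$ be diagonal, with entries $1-(\gamma_0\omega_i)^{1/2}$ for $i\le\nu$ and $0$ for $i>\nu$. Then $A_0$ is the unique minimizer of $J$ among all $n\times n$ matrices, and $J(A_0)=n^{-1}\sigma^2\operatorname{tr}A_0$.*

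**PROOF.** *The weights.* With $w_i=\omega_i^{1/2}$, $c=r$ and $\xi=\gamma_0^{1/2}$, the definitions read

$$w_\nu S\le c+Q\le w_{\nu+1}S,\qquad \xi=\frac S{c+Q},\qquad\text{where } S=\sum_{i\le\nu}w_i,\quad Q=\sum_{i\le\nu}w_i^2.\tag{2.2}$$

In this step we use only that $c>0$ and $0=w_1=w_2<w_3\le\dots\le w_n$. The first inequality holds for $\nu=3$, and the largest $\nu\le n$ for which it holds is an admissible index. For any admissible $\nu$, (2.2) gives $\xi w_i\le1$ for $i\le\nu$ and $\xi w_i\ge1$ for $i>\nu$. So the numbers $a_i=1-\xi w_i$ $(i\le\nu)$, $a_i=0$ $(i>\nu)$ satisfy

$$a_i=\max\{0,1-\xi w_i\},\qquad \sum_ia_iw_i=S-\xi Q=c\xi .\tag{2.3}$$

Consequently, for real numbers $b_i$ and $s$,

$$b_i\le sw_i\ \text{ for all } i\quad\Longrightarrow\quad\sum_ia_ib_i\le c\xi s.\tag{2.4}$$

Equality holds for $b_i=1-a_i$ and $s=\xi$, since $1-a_i=\xi w_i$ whenever $a_i\ne0$.

*Lower bound.* Let $J(A)<\infty$, and write the supremum over $\mathcal E$ in (2.1) as $cs^2$ with $s\ge0$. Taking $x=ue_i$, where $e_i$ is the $i$th unit vector, we get

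$$u^2(1-A_{ii})^2\le rs^2\qquad\text{whenever }\omega_iu^2\le r.$$

Choose $u^2=r/\omega_i$ for $i\ge3$, and let $u\to\infty$ for $i\le2$. This shows that $1-A_{ii}\le sw_i$ for all $i$. With $\tau=\operatorname{tr}A_0>0$, (2.4) and its case of equality become

$$\tau\le\langle A_0,A\rangle+c\xi s,\qquad \tau=\|A_0\|^2+c\xi^2 .$$

By the Cauchy–Schwarz inequality, $\tau^2\le\tau(\|A\|^2+cs^2)$. That is, $nJ(A)/\sigma^2\ge\tau$. Equality requires $(A,s)$ to be a non-negative multiple of $(A_0,\xi)$ with the same norm, so that $A=A_0$.

*Attainment.* Since $0\le1-a_i\le\xi w_i$, we have $|(I-A_0)x|^2\le c\xi^2$ on $\mathcal E$. Hence $nJ(A_0)/\sigma^2\le c\xi^2+\|A_0\|^2=\tau$. ∎

**REMARK.** Geometrically, $nJ(A)/\sigma^2$ is the squared length $\|A\|^2+cs^2$ of the pair $(A,s)$. By (2.4), all these pairs lie in one half-space, whose nearest point to the origin is $(A_0,\xi)$.

## 3. Minimax quadratic estimation of $\sigma^2$

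Now let the errors be independent and normal. For a symmetric matrix $D$ with $\operatorname{tr}D>0$, put $\hat\sigma^2(D)=\tilde y^TD\tilde y/\operatorname{tr}D$. The class $\Delta$ used in [2] and [5] consists of those $D$ which are non-negative definite and give an unbiased estimator for every straight line $g$.

The form $\tilde y^TD\tilde y/\sigma^2$ has mean $x^TDx+\operatorname{tr}D$ and variance $4|Dx|^2+2\|D\|^2$. So the maximum mean squared error of $\hat\sigma^2(D)$ over $W_C$ is

$$M(D)=\sigma^4\,\frac{\sup_{x\in\mathcal E}\{(x^TDx)^2+4|Dx|^2\}+2\|D\|^2}{(\operatorname{tr}D)^2}.\tag{3.1}$$

**THEOREM 2.** *Put $\omega_i^+=\omega_i(1+4\omega_i/r)^{-1/2}$. Let $\nu\in\{3,\dots,n\}$ satisfy*

$$2\sum_{i=3}^{\nu}\omega_i^+(\omega_\nu^+-\omega_i^+)\le r^2\le2\sum_{i=3}^{\nu+1}\omega_i^+(\omega_{\nu+1}^+-\omega_i^+),$$

*the second inequality being omitted if $\nu=n$. Such an index exists. Put*

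$$\alpha_0=\frac{2\sum_{i=3}^\nu\omega_i^+}{r^2+2\sum_{i=3}^\nu(\omega_i^+)^2},$$

*and let $D_0$ be diagonal, with entries $d_i=\alpha_0\omega_i^+$ for $i\le\nu$ and $d_i=1$ for $i>\nu$. Then $D_0\in\Delta$ and $M(D_0)=2\sigma^4/\operatorname{tr}D_0$. The minimizers of $M$ over $\Delta$, and even over all symmetric matrices of positive trace, are exactly the positive multiples of $D_0$.*

**PROOF.** *The weights.* Take $w_i=\omega_i^+$, $c=r^2/2$ and $\xi=\alpha_0$. With $\kappa=4$ we have $w_1=w_2=0$ and

$$\frac{r^2}{w_i^2}=\frac{r^2}{\omega_i^2}+\frac{\kappa r}{\omega_i}\qquad(i\ge3),\tag{3.2}$$

so the $w_i$ are non-decreasing. The definitions of $\nu$ and $\xi$ are again (2.2). Thus $\nu$ exists, and (2.3) and (2.4) hold with $a_i=1-d_i$. In particular $d_i=\min\{1,\xi w_i\}\ge0$ and $\tau=\operatorname{tr}D_0>0$. The straight lines are spanned by $\phi_1,\phi_2$, and $d_1=d_2=0$, so $D_0\in\Delta$.

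*Lower bound.* Let $M(D)<\infty$, and write the supremum in (3.1) as $r^2s^2$ with $s\ge0$. Then

$$M(D)=2\sigma^4(\|D\|^2+cs^2)/(\operatorname{tr}D)^2.$$

Taking $x=ue_i$ gives $(u^4+\kappa u^2)D_{ii}^2\le r^2s^2$ whenever $\omega_iu^2\le r$. By (3.2), the same choices of $u$ as before show that $D_{ii}\le sw_i$ for all $i$. This time (2.4) and its case of equality become

$$\operatorname{tr}D\le\langle D_0,D\rangle+c\xi s,\qquad \tau=\|D_0\|^2+c\xi^2 .$$

By the Cauchy–Schwarz inequality, $(\operatorname{tr}D)^2\le\tau(\|D\|^2+cs^2)$. That is, $M(D)\ge2\sigma^4/\tau$. Equality requires $D$ to be a positive multiple of $D_0$.

*Attainment.* For $x\in\mathcal E$, the Cauchy–Schwarz inequality gives $(\sum_id_ix_i^2)^2\le r\sum_{i\ge3}d_i^2x_i^2/\omega_i$. Using (3.2) and $0\le d_i\le\xi w_i$, we obtain

$$(x^TD_0x)^2+\kappa|D_0x|^2\le\sum_{i\ge3}\Big(\frac r{\omega_i}+\kappa\Big)d_i^2x_i^2=r\sum_{i\ge3}\frac{d_i^2}{w_i^2}\,\omega_ix_i^2\le r^2\xi^2 .$$

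Hence $M(D_0)\le2\sigma^4(c\xi^2+\|D_0\|^2)/\tau^2=2\sigma^4/\tau$. All positive multiples of $D_0$ define the same estimator. ∎

Buckley et al. [2] also studied the criterion obtained by dropping the term $4|Dx|^2$ from (3.1), namely

$$K(D)=\sigma^4\,\frac{\sup_{x\in\mathcal E}(x^TDx)^2+2\|D\|^2}{(\operatorname{tr}D)^2}.$$

**THEOREM 3.** *Let $\nu\in\{3,\dots,n\}$ satisfy*

$$2\sum_{i=3}^{\nu}\omega_i(\omega_\nu-\omega_i)\le r^2\le2\sum_{i=3}^{\nu+1}\omega_i(\omega_{\nu+1}-\omega_i),$$

*the second inequality being omitted if $\nu=n$. Such an index exists. Put*

$$\beta_0=\frac{2\sum_{i=3}^\nu\omega_i}{r^2+2\sum_{i=3}^\nu\omega_i^2},$$

*and let $D_0$ be diagonal, with entries $\beta_0\omega_i$ for $i\le\nu$ and $1$ for $i>\nu$. Then the conclusions of Theorem 2 hold with $K$ in place of $M$.*

**PROOF.** The preceding proof applies with $\kappa=0$, $w_i=\omega_i$ and $\xi=\beta_0$. ∎

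**REMARK.** The indices $\nu$ in Theorems 1, 2 and 3 are the $\nu_J$, $\nu_M$ and $\nu_K$ of [5]. They obey the same rule (2.2) because all three lower bounds come from (2.4), applied to the diagonal of $I-A$ for $g$ and to the diagonal of $D$ for $\sigma^2$.
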